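# Graph-Based Balance Tests Can Reject Cardinality Matches Under Correct Models and Under Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based tests are run after cardinality matching to learn whether the matching model left something out. We ask what they do when nothing was left out. Suppose the covariates have a density in fixed dimension $d$, and the propensity score is continuous, positive, and has an atomless distribution. After matching on any fixed set of integrable polynomial moments, the runs, crossmatch, and $k$-nearest neighbor (kNN) tests reject with probability tending to one, even under a correctly specified logistic model. This requires that $k$ be at most a small multiple of the sample size $N$ and, for the integer program, a mild condition on the calipers. For the linear programming relaxation, it persists up to degree a small multiple of $(N/k)^{1/d}$, as long as each group keeps a positive fraction of the sample. We then study randomized experiments matched on means with calipers $O(N^{-1/2})$, for Gaussian covariates or covariates uniform on a ball, with $d\ge2$. For $k$ up to a power of $N$, each discarded unit adds $k$ to a weighted kNN count, to first order. In the ball, with the relaxation and calipers $o(N^{-1/2})$, the kNN Wald test rejects the matched experiment with probability tending to one whenever $k\to\infty$ and $k=o(N)$.

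## 1 Introduction

Matching is meant to make an observational study resemble a randomized experiment. When comparing never, former, and current smokers, for instance, we want age and income to have the same joint distribution in the three matched groups. Cardinality matching (Zubizarreta et al., 2014) keeps as many units as it can subject to balance on chosen moments. It handles several treatments by balancing each group toward the pooled sample (Bennett et al., 2020; Cohn and Zubizarreta, 2022).

A few moments do not determine a distribution, so the match is often checked with an omnibus test (Heller et al., 2010; Chen and Small, 2020). Dunipace (2022) develops multisample tests on Hamiltonian paths and kNN graphs and applies them to cardinality matches. A rejection is read there as a sign that a covariate function is missing from the model, and in the case study all the tests pass only for the match on five moments. But what do the tests do when nothing is missing?

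The limit theory for these tests concerns independent samples (Henze, 1988; Henze and Penrose, 1999; Arias-Castro and Pelletier, 2016; Bhattacharya, 2019), whereas a match is chosen by looking at the labels. Some effects of this selection are known. Chen and Small (2020) found by simulation that a two-sided edge-count test can reject after pair matching, because there are too *few* same-group edges. King and Nielsen (2019) show that propensity score pruning can worsen balance. Sävje (2022), Guo and Rothenhäusler (2023), and Jin (2026) study the bias left by inexact pairs, and Branson (2021) gives randomization tests for matched designs. We know of no analysis of graph-based tests after cardinality matching.

Our starting point is that the largest balanced subset is nearly a threshold set. For linear programs this is the generalized Neyman–Pearson lemma (Dantzig and Wald, 1951), and a related duality appears in Tarr and Imai (2021). Matching therefore leaves regions from which a treatment group is absent, and these produce too *many* same-group edges.

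We make three contributions.

1. For continuous covariates and continuous confounding, we prove that the tests reject after matching on fixed polynomial moments, whether or not these capture the propensity model. Here $k$ may be a small multiple of $N$. For the relaxed program the degree may also grow, provided the matched groups stay large.
2. For randomized experiments with Gaussian or ball-uniform covariates and tight calipers, we find the first-order effect of matching on the kNN count, for $k$ up to a power of $N$.
3. In the ball, for the relaxed program with calipers $o(N^{-1/2})$, we show that the kNN Wald test rejects a matched randomized experiment throughout $1\ll k\ll N$.

Section 2 gives the setting and Section 3 an example. Section 4 describes the matches, graphs, and tests. Sections 5 and 6 treat observational and randomized studies, Section 7 concludes, and the proofs are in the Appendix.

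## 2 Setting

We observe independent copies $(X_1,Z_1),\dots,(X_N,Z_N)$ of $(X,Z)$. The covariate $X\in\mathbb R^d$ has a law $F$ with a Lebesgue density, and $Z\in\{1,\dots,G\}$ is the treatment, with $G\ge2$. The propensity score is $e=(e_1,\dots,e_G)$, where $e_g(x)=\mathbb P(Z=g\mid X=x)$. Both $d$ and $G$ are fixed, and distances are Euclidean.

The matched sample is $S$. It has $n$ units, of which $n_g$ are in group $g$, and $\hat p_g=n_g/n$. Positive constants $C$ and $c$ do not depend on $N$ and may change from line to line.

## 3 Motivating example

The mechanism is visible in a population calculation. Let $X$ be uniform on $[-1,1]$, let $G=2$, and let $e_1(x)=1/(1+e^{-\beta x})$ with $\beta>0$ small. The model is logistic in $x$, so matching on the mean is well specified.

The cheapest way to center group 1 is to discard all its units with $x>t$, where $1-t\approx\beta/3$. Group 2 discards all its units with $x<-t$. In total a fraction of about $\beta/6$ is lost.

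Local graph tests respond to the average of $(2\pi(x)-1)^2$, where $\pi(x)$ is the share of group 1 among the units at $x$. Before matching, this average is about $\beta^2/12$. After matching, $\pi$ is 0 or 1 on the two end strips, and the average is about $\beta/6$. So matching has raised the measured imbalance from order $\beta^2$ to order $\beta$.

Chance imbalance in a randomized experiment behaves like $\beta\approx N^{-1/2}$. This suggests that matching can make even chance imbalance detectable.

## 4 Matches, graphs, and tests

### 4.1 Cardinality matching

Let $\phi=(\phi_1,\dots,\phi_K)$ be polynomials such that $1,\phi_1,\dots,\phi_K$ are linearly independent. Write $\bar\phi$ for the pooled sample mean and $x_i=\phi(X_i)-\bar\phi$. Given calipers $\epsilon_l\ge0$, which may depend on the covariates, each group solves

$$
\max\sum_{i:Z_i=g}w_i\quad\text{subject to}\quad\Big|\sum_{i:Z_i=g}w_ix_{il}\Big|\le\epsilon_l\sum_{i:Z_i=g}w_i,\qquad l=1,\dots,K. \tag{1}
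$$

An **exact match** is any optimum over $w_i\in\{0,1\}$. A **relaxed match** is any optimum over $w_i\in[0,1]$, with its fractional weights rounded arbitrarily. For exact matches we assume

$$
\max_l\epsilon_l=O_P(1),\qquad 1+\max_i|\phi(X_i)|=o_P\big(N\min_l\epsilon_l\big). \tag{C}
$$

If $\phi$ is fixed and integrable, (C) holds for fixed positive calipers. If it is square integrable, (C) also holds for fixed multiples of the sample standard deviations.

**Lemma 1.** *For each group $g$ there is a nonzero polynomial $P_g$ in the span of $1,\phi_1,\dots,\phi_K$ with the following properties.*

*(a) Almost surely, every relaxed match agrees with $\{i:Z_i=g,\ P_g(X_i)>0\}$ except for at most $K$ units.*

*(b) Let $\phi$ be fixed and integrable. There is $\kappa>0$, not depending on the calipers, such that relaxed matches have $n_g\ge\kappa N$ with probability tending to one. Under (C) the same is true of exact matches, and they agree with the set in (a) except for $o_P(N)$ units.*

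### 4.2 Graphs

We build one of the following directed graphs on the covariates of $S$, ignoring the labels:

- the kNN graph;
- the minimum-length non-bipartite matching, with each pair joined in both directions and one unit set aside if $n$ is odd;
- the shortest Hamiltonian path;
- a greedy path, grown either by nearest unvisited neighbors or by Kruskal's shortest admissible edge;
- the path in the order of a Hilbert curve on a bounding cube.

We put $k=1$ for all but the first, and write $E$ for the edge set.

**Lemma 2.** *Almost surely each of these graphs has $|E|\le kn$ and all degrees at most $Ck$, and all but three units have out-degree $k$. Every cube of side $t$ contains at most $Ck$ units from which an edge longer than $Ct$ starts. Here $C$ depends only on $d$.*

### 4.3 Test statistics

Let $C_g$ count the edges with both ends in group $g$. We use $\mathbb E^*$ and $\operatorname{Var}^*$ for moments under permutation of the labels in $S$.

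The Wald statistic $W$ is the Mahalanobis square of a vector of counts under this distribution, with a generalized inverse if needed. The counts are the $C_g$ for the kNN test, the numbers of runs $n_g-C_g$ for a path, and the cross counts for the crossmatch test of Mukherjee et al. (2020). The extremum statistic is $U=\max_g(C_g-\mathbb E^*C_g)/\sqrt{\operatorname{Var}^*C_g}$.

Both $\mathbb E^*W$ and $\mathbb E^*U^2$ are bounded. So if $W$ or $U$ diverges, the corresponding test rejects, whether it uses an asymptotic critical value or the exact permutation one.

We control both statistics through the weighted count

$$
Q=\sum_{g}C_g/\hat p_g-|E|,
$$

which is of the kind used by Chen et al. (2018) and Huang and Sen (2024).

**Lemma 3.** *If $n\ge6$ and every $n_g\ge2$, then $W\ge(Q-2k)_+^2/(8Gkn)$. If also every $n_g\ge\kappa n$ and $Q>2k$, then $U\ge c\kappa(Q-2k)/(k\sqrt n)$.*

## 5 Observational studies

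**Assumption 1.** The functions $e_g$ are continuous and positive on $\mathbb R^d$, and the random vector $e(X)$ has no atoms.

This holds for every multinomial logit model with polynomial indices in which treatment depends on the covariates.

**Theorem 1.** *Suppose Assumption 1 holds, and use any graph of Section 4.2.*

*(a) For each $\kappa>0$ there are $\gamma,\theta>0$, depending only on $\kappa$ and the law of $(X,Z)$, with the following property. Take a relaxed match on polynomials of degree at most $D$, with any calipers. The polynomials, $D$, and $k$ may vary with $N$, subject to $kD^d\le\gamma N$. Then*

$$
\mathbb P\big(\min_gn_g\ge\kappa N\ \text{ and }\ Q<\theta kN\big)\to0 .
$$

*(b) Let $\phi$ be fixed and integrable. Take a relaxed match, or an exact match under (C). There are $\gamma,\theta>0$ such that $\mathbb P(Q\ge\theta kN)\to1$ whenever $k\le\gamma N$. The Wald and extremum tests then reject with probability tending to one.*

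The proof is in Appendix A.4. The idea is that, in most small cells, each group is either kept whole or removed whole. In the first case the original confounding survives, and in the second the group is absent.

Part (b) applies to the motivating example of Dunipace (2022) with all four covariate functions balanced. In large samples the runs and crossmatch tests reject that well-specified match, and so does the kNN test with $k\le\gamma N$. Part (a) shows that adding moments does not help a relaxed match. For fixed $k$, one may balance a number of moments proportional to $N$, and either some group becomes small or the test still rejects.

The cause is the maximization in (1). Its feasible set contains large samples on which the Wald statistic stays bounded.

**Proposition 1.** *Let $X$ be bounded, and let $e(x)=e(x;\beta)$ be a multinomial logit in fixed polynomials. Let $\hat\beta$ be a $\sqrt N$-consistent estimator, rounded to a grid of mesh $N^{-1/2}$. Fix $c_0>0$ strictly below the infimum of every $e_g$ on the support. Keep each unit independently with probability $\min\{1,c_0/e_{Z_i}(X_i;\hat\beta)\}$. Then fixed positive calipers on fixed polynomials are met with probability tending to one, and $W=O_P(1)$ for each graph of Section 4.2.*

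## 6 Randomized experiments

Now let $Z$ be independent of $X$, with $\mathbb P(Z=g)=p_g>0$, so that the permutation tests are exact before matching. We take $d\ge2$, match on the means, $\phi(x)=x$, and use the kNN graph. We assume $\sqrt N\epsilon_l\to\tau\in[0,\infty)$ in probability for each $l$, and consider two covariate laws.

| Law of $X$ | $a$ | $k_*$ |
|---|---|---|
| $\mathcal N(0,I_d)$ | $\sqrt{\log N}$ | $\sqrt N/(\log N)^{d/2}$ |
| uniform on the unit ball | $1$ | $N^{1/(d+1)}$ |

The chance imbalance of group $g$, and its excess over the calipers, are

$$
\xi_g=N^{-1/2}\sum_{i:Z_i=g}(X_i-\bar X),\qquad \zeta_{gl}=\operatorname{sign}(\xi_{gl})\,(|\xi_{gl}|-\tau p_g)_+ .
$$

The $\xi_g$ sum to zero and have a joint Gaussian limit. Let $m=N-n$ be the number of discarded units, and let $Q_0$ be the value of $Q$ before matching.

**Theorem 2.** *In either model, take a relaxed match, or an exact match under (C). If $k=o(k_*)$, then $Q_0=O_P(\sqrt{kN})$ and*

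$$
Q=Q_0+km+o_P\Big(\frac{k\sqrt N}{a}\Big),\qquad m=\frac{\sqrt N}{a}\Big(\sum_g|\zeta_g|+o_P(1)\Big).
$$

*If also $k/a^2\to\infty$, then the probability that some unit is discarded and the Wald test accepts tends to zero. The probability that some unit is discarded has a positive limit, which is one when $\tau=0$.*

Each discarded unit thus adds $k$ to the count. In the ball, this shift is of the same order as the null fluctuations even for fixed $k$. For Gaussian covariates it is negligible when $k\ll\log N$ and dominant when $\log N\ll k\ll k_*$.

For larger $k$ the neighborhoods become wider than the emptied regions are deep, and the proof of the expansion no longer applies. The test nevertheless continues to reject.

**Theorem 3.** *Let $X$ be uniform on the ball, let $\tau=0$, and take a relaxed match. If $k\to\infty$ and $k=o(N)$, the Wald test rejects with probability tending to one. Consequently, for $k=\lfloor\gamma N\rfloor$, the lower limit of the rejection probability tends to one as $\gamma\downarrow0$.*

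These theorems are proved in Appendices A.6–A.8.

## 7 Summary and remarks

**Findings.** Under Assumption 1, rejection by a sufficiently local graph test does not show that a cardinality match omitted a covariate function, since in large samples it occurs either way. In the two randomized models, the matching itself can cause the rejection. The matched groups really do differ in these settings, so the tests are detecting something. The difference need not bias an effect estimate, however, if the outcome regression is linear in the balanced functions.

**Further research.** We have not computed the constant $\gamma$ in Theorem 1, and none of our results settles the particular choice $k=\lfloor0.1N\rfloor$ of Dunipace (2022). Growing degrees and Theorem 3 are proved only for relaxed matches. We also leave open discrete covariates and, in the randomized case, other covariate laws and the path tests.

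## Appendix: Proofs

### A.1 Proof of Lemma 1

Sums run over group $g$. Let $V$ be the value of the relaxed program, put $\|\lambda\|_\epsilon=\sum_l\epsilon_l|\lambda_l|$, and define

$$
P_\lambda(x)=1+\|\lambda\|_\epsilon-\lambda^\top(\phi(x)-\bar\phi),\qquad \Psi(\lambda)=\sum_iP_\lambda(X_i)_+ .
$$

Linear programming duality gives $V=\min\Psi$. Let $P_g=P_\lambda$ at a minimizer. Its pooled sample mean is at least 1, so it is nonzero. Every feasible $w$ satisfies $\sum w_i\le\sum w_iP_g(X_i)$, and hence

$$
V-\sum_iw_i\ \ge\ \sum_i|P_g(X_i)|\,\big|w_i-\mathbb I\{P_g(X_i)>0\}\big|. \tag{2}
$$

Almost surely any $K+1$ of the vectors $(1,\phi(X_i))$ are linearly independent. So $P_g$ vanishes at no more than $K$ sample points, and (a) follows.

For (b), let $u$ be a unit vector. The polynomial $u^\top(\phi-\mathbb E\phi)$ is nonconstant and has mean zero. By compactness there is $c_1>0$ such that

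$$
\mathbb P\{Z=g,\ u^\top(\phi(X)-\mathbb E\phi)<-2c_1\}\ge2c_1\quad\text{for all }u.
$$

By the Glivenko–Cantelli theorem for half-spaces, with probability tending to one every $u$ has at least $c_1N$ units of the group with $u^\top x_i\le-c_1$. Taking $u$ along $\lambda$ gives

$$
N\ge V\ge c_1N(1+c_1|\lambda|).
$$

Thus $V\ge c_1N$ and $|\lambda|\le c_1^{-2}$, for all calipers at once.

Now let $\delta=K(\max_i\|x_i\|_\infty+\max_l\epsilon_l)/(c_1N)$. By (C), $\delta\le\min_l\epsilon_l$ with probability tending to one. Solve the relaxed program with calipers $\epsilon_l-\delta$, obtaining a value $V'\ge c_1N$ and a dual solution $\lambda'$. Round its at most $K$ fractional weights down. The result is feasible for (1), because

$$
(\epsilon_l-\delta)V'+K\max_i\|x_i\|_\infty\le\epsilon_l(V'-K).
$$

Also $V\le\Psi(\lambda')\le V'+N\delta\|\lambda'\|_1$. Every exact match therefore satisfies

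$$
V-n_g\le K+N\delta\|\lambda'\|_1 . \tag{3}
$$

The right side is $o_P(N)$, since integrability gives $\max_i|x_i|=o_P(N)$.

By (2), at most $o_P(N)/\eta$ misplaced units have $|P_g(X_i)|>\eta$. With probability arbitrarily close to one, the coefficients of $P_g$ lie in a compact set that excludes zero. On such a set, $\sup F(|P|\le\eta)\to0$ as $\eta\to0$. Glivenko–Cantelli then bounds the remaining misplaced units by an arbitrarily small multiple of $N$. ∎

### A.2 Proof of Lemma 2

The in-degree bound for the kNN graph is Stone's (1977) cone lemma, and the other degree statements are immediate. Fix a cube of side $t$, and call an edge *long* if it is longer than $2\sqrt d\,t$.

*kNN graph.* If the cube holds more than $k$ units, none of them starts a long edge.

*Nearest unvisited neighbors.* Orient the edges in the direction of growth. When the first long edge starts from the cube, all its units have been visited. Only the other current end of the path can start another.

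*Kruskal's path.* After the edges of length at most $\sqrt d\,t$ are processed, at most two units of the cube have degree below two. Among three such units, two would lie in different fragments and would have been joined.

*Hilbert order.* The cube meets a bounded number of dyadic cubes with side in $[t,2t)$, and the path leaves each of them once.

*Shortest path and matching.* Suppose long edges $y\to y'$ and $z\to z'$ start in the cube, with directions within $60^\circ$. Then

$$
|y'-z'|\le\max(|y-y'|,|z-z'|)+|y-z|.
$$

Replacing them by $yz$ and $y'z'$ gives a shorter path or matching, a contradiction. So each of a bounded number of cones contains at most one long edge. ∎

### A.3 Proof of Lemma 3

Let $T=\sum_g(C_g-\mathbb E^*C_g)/(n_g-1)$. Since $\mathbb E^*C_g=|E|n_g(n_g-1)/\{n(n-1)\}$,

$$
nT\ge Q-|E|/(n-1)\ge Q-2k .
$$

We have $T=\langle A,B\rangle$, where $A$ is the average of the adjacency matrix and its transpose, and $B$ has zero diagonal and entries

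$$
B_{ij}=\frac{\mathbb I\{Z_i=Z_j\}}{n_{Z_i}-1}-\frac1{n-1}.
$$

The rows of $B$ sum to zero. Symmetric matrices with zero diagonal and zero row sums form an irreducible representation of the symmetric group, of dimension $n(n-3)/2$. Since $\|A\|_F^2\le kn$ and $\|B\|_F^2\le2G$, Schur orthogonality gives

$$
\operatorname{Var}^*T\le\frac{2\|A\|_F^2\|B\|_F^2}{n(n-3)}\le\frac{8Gk}{n}.
$$

For each test, $T$ is a linear combination of the centered counts. Cauchy–Schwarz gives $T^2\le W\operatorname{Var}^*T$, which proves the first claim.

For the second, some $g$ has $C_g-\mathbb E^*C_g\ge\kappa(Q-2k)/(2G)$. A transposition of labels changes $C_g$ by at most $Ck$. Exposing the labels one at a time therefore gives $\operatorname{Var}^*C_g\le Ck^2n$. ∎

### A.4 Proof of Theorem 1

A *rule* assigns a set $A_i\subseteq\{1,\dots,G\}$ to each unit, and keeps the unit if $Z_i\in A_i$. Suppose a rule depends only on the covariates. Given the covariates and the kept set $S$, the graph is fixed, and the labels in $S$ are independent with probabilities

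$$
\pi_g(i)=\frac{e_g(X_i)\,\mathbb I\{g\in A_i\}}{\sum_{g'\in A_i}e_{g'}(X_i)} . \tag{4}
$$

We will place the match in a small family of such rules and apply a union bound. By Lemma 1, both parts of the theorem follow if we prove (a) for selections that agree with polynomial thresholds except for $GK+o_P(N)$ units. Note that $K\le(2D)^d\le2^d\gamma N$.

Fix a small $\eta>0$. We choose $R$, then $L$, then $\gamma$. All bounds below hold with probability tending to one, with constants $C$ depending only on $d$, $G$, and $\kappa$.

**Step 1: cells.** Choose $R$ with $F([-R,R]^d)\ge1-\eta$. Put $\ell=(k/N)^{1/d}$, and cover this box by a grid of $J$ cells of side $s=L^2\ell$. For large $L$, and $\gamma$ small enough that $s\le R$, we have three bounds.

- The number of cells satisfies $J\le C(R/s)^d\le\eta^2N$.
- By Lemma 2 with $t=L\ell$, at most $\eta N$ units in the cells start an edge longer than $CL\ell$.
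- The points of the cells within $CL\ell$ of a cell boundary have volume at most $CR^d/L$. By absolute continuity they contain at most $2\eta N$ units.

Call a cell *bad* if some $P_g$ has a zero in it. By Wongkew (1993), the $\rho$-neighborhood of the zero set of a nonzero polynomial of degree $D$, within a ball of radius $R'$, has volume at most $C\sum_{j=1}^d(D\rho)^jR'^{\,d-j}$. Since $Ds\le L^2\gamma^{1/d}$, the bad cells have $F$-measure at most $\eta$ when $\gamma$ is small.

Let $F_N$ be the empirical law. The sum of $|F_N-F|$ over all cells has mean at most $\sqrt{J/N}\le\eta$ and variance $O(1/N)$. Hence the bad cells hold at most $3\eta N$ units.

**Step 2: a small family of rules.** Call a unit *exceptional* if it is outside the cells, in a bad cell, or misplaced relative to its threshold. There are at most $C\eta N$ exceptional units. Give such a unit $A_i=\{1,\dots,G\}$ if it is kept and $A_i=\emptyset$ otherwise. Give every other unit $A_i=\{g:P_g>0\text{ on its cell}\}$. This rule produces the match.

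Given the covariates, the number of rules of this form is at most

$$
2^{GJ}\sum_{j\le C\eta N}\binom Nj2^j\le\exp\{CN\eta\log(1/\eta)\}.
$$

Changing one label changes $C_g$ by at most $Ck$. For a fixed rule, McDiarmid's inequality shows that

$$
\Big|C_g-\sum_{(i,j)\in E}\pi_g(i)\pi_g(j)\Big|\le\eta^{1/3}kN
$$

fails with probability at most $2\exp(-c\eta^{2/3}N)$. For small $\eta$ it therefore holds for all these rules at once, and so for the match.

**Step 3: the mean.** By Step 1 and the degree bound, all but $C\eta kN$ edges join two non-exceptional units of one cell. For these edges, uniform continuity gives $|\pi(i)-\pi(j)|\le\eta$ when $\gamma$ is small. Thus $C_g=k\sum_{i\in S}\pi_g(i)^2+O(\eta^{1/3}kN)$. On the event $\min_gn_g\ge\kappa N$,

$$
Q\ \ge\ k\sum_{i\in S}\sum_g\frac{(\pi_g(i)-\hat p_g)^2}{\hat p_g}-C\eta^{1/3}kN\ \ge\ k\sum_{i\in S}|\pi(i)-\hat p|^2-C\eta^{1/3}kN .
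$$

Since $e(X)$ has no atoms, there is $\rho<\kappa$, not depending on $\eta$, with $\sup_v\mathbb P(|e(X)-v|\le\rho)\le\kappa/2$. By Glivenko–Cantelli for balls, at most $\kappa N$ units have $|e(X_i)-\hat p|\le\rho$.

For a kept unit, either $\pi(i)=e(X_i)$, or $\pi(i)$ has a zero coordinate and so $|\pi(i)-\hat p|\ge\kappa$. As $n\ge2\kappa N$, at least $\kappa N$ kept units have $|\pi(i)-\hat p|>\rho$. Hence

$$
Q\ge(\kappa\rho^2-C\eta^{1/3})kN .
$$

Take $\eta$ small. Lemma 3 gives the claims about the tests. ∎

### A.5 Proof of Proposition 1

Generate the thinning from independent uniform variables. With probability arbitrarily close to one, $\hat\beta$ takes one of a bounded number of deterministic values $\beta_N=\beta+O(N^{-1/2})$. It suffices to treat each such sequence.

Record for each unit whether it is kept and, if so, its $(X_i,Z_i)$. These records are independent. Each has likelihood ratio $1+O(N^{-1/2})$, uniformly, relative to thinning with $\beta$, so the two joint laws are contiguous.

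Under thinning with $\beta$, the kept covariates have law $F$, and their labels are uniform and independent of them. Then $\mathbb EW$ is bounded, and all group means of $\phi$ converge to $\mathbb E\phi$. Contiguity transfers both conclusions, and $\bar\phi$ also converges to $\mathbb E\phi$. ∎

### A.6 Two lemmas for randomized experiments

Put $m_0=\sqrt N/a$. Let $(h,b)=(1/a,1)$ for the Gaussian law. For the ball, let $h=N^{-1/(d+1)}$ and $b=\sqrt h$. In both cases $k_*=m_0(h/b)^{d-1}$ and $a/h=o(m_0)$.

We use the Vapnik–Chervonenkis relative deviation bound (Vapnik, 1998). For a class of sets with bounded VC dimension, with probability tending to one, every member $B$ and every $g$ satisfy

$$
\big|\#\{i:X_i\in B,\ Z_i=g\}-Np_gF(B)\big|\le C\big(\sqrt{NF(B)\log N}+\log N\big). \tag{5}
$$

This covers balls and Boolean combinations of a bounded number of half-spaces.

For a fixed large $L$, call a half-space $H$ *regular* if $m_0/L\le NF(H)\le Lm_0$. Constants may now depend on $L$. In the Gaussian case, the boundary of $H$ is at distance $t$ from the origin, with $t^2=\log N+O(1)$. In the ball, $H$ cuts off a cap of depth of order $h$ and width of order $b$. Mills' ratio and the volume of a cap give three facts.

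- **(H1)** For $\theta\le1$, the points within $\theta h$ of $\partial H$ have $NF$-mass at most $C\theta m_0$.
- **(H2)** For each $\theta>0$, all but $\theta m_0$ of the $NF$-mass of $H$ lies in a box with one side $C_\theta h$ and $d-1$ sides $C_\theta b$. In the ball, such a box holds the whole cap.
- **(H3)** If two regular half-spaces have unit normals a fixed distance apart, their intersection has $NF$-mass $o(m_0)$.

**Lemma 4.** *Under the matching assumptions of Theorem 2, $m=m_0(\sum_g|\zeta_g|+o_P(1))$. Outside an event whose probability is arbitrarily small for large $L$ and $N$, each group falls in one of two cases.*

*(i) The group is kept whole, and we set $H_g=\emptyset$.*

*(ii) We have $|\zeta_g|\ge1/L$, and $H_g=\{P_g<0\}$ is regular, with unit normal $\zeta_g/|\zeta_g|+o_P(1)$. The discarded units of the group are those in $H_g$, up to $o_P(m_0)$ exceptions, or up to $d$ exceptions for a relaxed match.*

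*Proof.* Let $N_g$ be the size of the group before matching. Using $y_+=y+(-y)_+$, we find that $(N_g-V)/m_0$ is the maximum of the concave function

$$
\frac{N_g-\Psi(v/a)}{m_0}=v^\top\xi_g-\frac{N_g}{\sqrt N}\|v\|_\epsilon-\frac1{m_0}\sum_{i:Z_i=g}\Big(\frac{v^\top x_i-\|v\|_\epsilon}{a}-1\Big)_+ .
$$

The second term is $\tau p_g\|v\|_1+o_P(1)$, uniformly on bounded sets.

Fix $\eta>0$. For a unit vector $u$, the mass $NF(u^\top x>ra)$ is $o(m_0)$ if $r>1$ is fixed, and is of larger order than $m_0$ if $r<1$ is fixed. Also $\max_i|x_i|=O_P(a)$ and $\bar X=O_P(N^{-1/2})$. By (5), the last sum divided by $m_0$ tends to zero uniformly on $|v|\le1-\eta$, and to infinity uniformly on $|v|=1+\eta$. The function vanishes at zero, so concavity confines its maximizers to $|v|\le1+\eta$.

Now $v^\top\xi_g-\tau p_g\|v\|_1\le v^\top\zeta_g$, with equality when $v$ is a nonnegative multiple of $\zeta_g$. Letting $\eta\to0$, the maximum is $|\zeta_g|+o_P(1)$. When $|\zeta_g|$ is bounded below, every maximizer is $\zeta_g/|\zeta_g|+o_P(1)$.

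The same argument applies to the calipers $\epsilon_l-\delta$, so $|\lambda'|=O_P(1/a)$. Since $N\delta=O_P(a)$, the right side of (3) is $O_P(1)$. This proves the formula for $m$.

The limit law of $\xi_g$ has a density. So outside a small event, either the whole group is feasible or $|\zeta_g|$ is bounded above and below. In the latter case, Lemma 1(a) shows that $H_g$ holds $m_0(|\zeta_g|+o_P(1))$ units of the group, and (5) shows that $H_g$ is regular.

Finally, $|P_g(x)|$ is the distance from $x$ to $\partial H_g$ times $|\lambda|\sim1/a$. By (2) and (3), an exact match misplaces $O_P(a/(\theta h))=o_P(m_0)$ units farther than $\theta h$ from $\partial H_g$. By (H1) and (5), at most $C\theta m_0$ units are closer. Let $\theta\to0$. ∎

Let $Y_i\in\mathbb R^G$ have coordinates $(\mathbb I\{Z_i=g\}-p_g)/\sqrt{p_g}$, and put

$$
\tilde Q=\sum_{(i,j)\in E}Y_i^\top Y_j=\sum_gC_g/p_g-|E| .
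$$

Write $\tilde Q_0$ for its value before matching. Given the covariates, this is a centered quadratic form with variance $O(kN)$, so $\tilde Q_0=O_P(\sqrt{kN})$.

Adding or removing one unit changes at most $Ck$ edges. Both before and after matching, therefore, $C_g=knp_g^2+O_P(k\sqrt N)$ and $\hat p_g=p_g+O_P(N^{-1/2})$. It follows that

$$
Q-\tilde Q=\sum_gC_g\Big(\frac1{\hat p_g}-\frac1{p_g}\Big)=kn\sum_g\frac{(\hat p_g-p_g)^2}{\hat p_g}+O_P(k)=O_P(k). \tag{6}
$$

A *cut rule* has $A_i=\{g:X_i\notin H_g\}$, where each $H_g$ is regular or empty. We allow at most $Gd$ of the sets $A_i$ to be reset to $\emptyset$ or $\{1,\dots,G\}$. Let $I$ consist of the reset units and the units in $\bigcup_gH_g$. By (5), $|I|\le Cm_0$.

For a kept unit, write $Y_i=\mu_i+\nu_i$, where $\mu_i$ is the mean of $Y_i$ under (4). Then $\mu_i=0$ outside $I$, and

$$
|\mu_i|^2=1/p(A_i)-1,\qquad\text{where }p(A)=\sum_{g\in A}p_g .
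$$

Define

$$
\Gamma=\sum_{(i,j)\in E}\mu_i^\top\mu_j,\qquad\Lambda=\sum_{(i,j)\in E}(\mu_i^\top\nu_j+\nu_i^\top\mu_j).
$$

**Lemma 5.** *With probability tending to one, uniformly over cut rules,*

$$
\tilde Q=\tilde Q_0+\Gamma+\Lambda+O\big(\sqrt{km_0}\log N\big),\qquad\Lambda=O\big(\sqrt{km_0\min(k,m_0)\log N}\big).
$$

*Proof.* Given the covariates, there are at most $N^C$ cut rules. Fix one. Let $E_0$ be the edge set before matching, and let $E'$ consist of its edges with both ends outside $I$. Deleting units cannot displace a surviving neighbor, so $E'\subseteq E$. Both $E_0\setminus E'$ and $E\setminus E'$ have at most $Ckm_0$ edges, and

$$
\tilde Q-\tilde Q_0-\Gamma-\Lambda=\sum_{E\setminus E'}\nu_i^\top\nu_j-\sum_{E_0\setminus E'}Y_i^\top Y_j .
$$

Each sum is a quadratic form with zero diagonal in independent, bounded, centered vectors. For the first we condition on the covariates and $S$, and for the second on the covariates alone.

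The Hanson–Wright inequality (Rudelson and Vershynin, 2013), applied coordinatewise, bounds such a form by $t$ times its Frobenius norm with probability at least $1-Ce^{-ct}$, for $t\ge1$. Take $t$ to be a large multiple of $\log N$ and sum over the rules.

In $\Lambda$, the coefficient of $\nu_i$ has norm at most $Cd_i$, where $d_i$ counts the edges between $i$ and $I$. We have $d_i\le C\min(k,m_0)$ and $\sum_id_i\le Ckm_0$. Hoeffding's inequality and the same union bound finish the proof. ∎

### A.7 Proof of Theorem 2

Work on the event of Lemma 4. Replace the match by the cut rule $(H_1,\dots,H_G)$ with no resets. This changes $m$ by $o_P(m_0)$ and $\tilde Q$ by $o_P(km_0)$. Since $k\le m_0$, Lemma 5 and (6) give

$$
Q=Q_0+\Gamma+o_P(km_0).
$$

Suppose a kept unit $i\in I$ has an out-neighbor $j$ with $A_j\ne A_i$. Then one of three things happens.

- The unit is within $\theta h$ of some $\partial H_g$. By (H1) and (5), at most $C\theta m_0$ units are.
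- The unit is outside the boxes of (H2). Again, at most $C\theta m_0$ units are.
- The unit is in a box, and its $k$th neighbor is farther away than $\theta h$. The boxes can be covered by $C_\theta(b/h)^{d-1}$ cells of diameter $\theta h$, and a cell containing such a unit has at most $k$ kept units. This accounts for at most $C_\theta k(b/h)^{d-1}=o(m_0)$ units.

Letting $\theta\to0$, we obtain

$$
\Gamma=k\sum_{i\in S}\big(1/p(A_i)-1\big)+o_P(km_0).
$$

For a nonempty proper subset $A$, consider the region $B$ where $\{g:x\notin H_g\}=A$. By (5), up to $o(m_0)$, it contains $NF(B)p(A)$ kept units and $NF(B)(1-p(A))$ discarded units. So its contribution to the last sum equals its number of discarded units, up to $o(m_0)$. The sum thus counts all discarded units outside $\bigcap_gH_g$.

This intersection is negligible. It is empty unless every group is in case (ii). In that case, choose a coordinate $l$ in which $\zeta_1/|\zeta_1|$ has modulus at least $d^{-1/2}$. Since $\sum_g\xi_g=0$, some $\zeta_{gl}$ is zero or has the opposite sign. Two of the normals are then a fixed distance apart, and (H3) applies. Hence $\Gamma=km+o_P(km_0)$, which proves the expansion.

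If $k/a^2\to\infty$, then $km_0/\sqrt{kN}\to\infty$. On the event of Lemma 4, $m>0$ implies $m\ge cm_0$. Then $Q/\sqrt{kN}$ diverges, and Lemma 3 gives rejection. Finally, $\mathbb P(m>0)$ tends to the probability that the Gaussian limit has $\|\xi_g\|_\infty>\tau p_g$ for some $g$. This is positive, and equals one if $\tau=0$. ∎

### A.8 Proof of Theorem 3

By Theorem 2 and passage to subsequences, we may assume $k\ge k_*/\log N$. On the event of Lemma 4, the relaxed match is itself given by a cut rule, with every group in case (ii).

**Step 1: the mean.** The limiting directions of the $\xi_g$ are almost surely distinct, since $d\ge2$. The caps shrink to points, and all kNN radii tend to zero because $k=o(N)$. So no edge joins two different caps.

Within a cap, all kept units that were not reset have the same $\mu_i$, whose norm is bounded below. Reset units that are kept have $\mu_i=0$. Hence $\Gamma$ is at least a constant times the number of edges among the kept, non-reset units of the first cap. There are at least $c\sqrt N$ of these units.

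Let $\ell=c_2(k/N)^{1/d}$ with $c_2$ small. By (5), every ball of radius $\ell$ contains at most $k$ units, so any two kept units within distance $\ell$ are joined. Cover the cap by

$$
J\le C(1+h/\ell)(1+\sqrt h/\ell)^{d-1}
$$

cells of diameter $\ell$. Cauchy–Schwarz gives $\Gamma\ge cN/J-C\sqrt N$.

In the three cases $\ell\le h$, $h\le\ell\le\sqrt h$, and $\ell\ge\sqrt h$, the quantity $J\ell^{d/2}$ is at most a constant times $k^{-1/2}$, $h^{1/2}$, and $(k/N)^{1/2}$, respectively. Therefore

$$
\Gamma\ge c\sqrt{kN}\,\min\big\{\sqrt k,\ h^{-1/2},\ \sqrt{N/k}\big\}. \tag{7}
$$

By Lemma 5 and (6), $Q=\Gamma+\Lambda+O_P(\sqrt{kN})$ and $\Lambda=O(\sqrt{kN\log N})$. If $k\le N/(\log N)^2$, the minimum in (7) is at least $c\log N$, and Lemma 3 gives rejection.

**Step 2: very large $k$.** Suppose $N/(\log N)^2<k=o(N)$. Now (7) gives $\Gamma\ge cN$, so it suffices to show $\Lambda=o_P(N)$. Since $|I|\le C\sqrt N$, it is enough that the sums of $\nu_i$ over the out-neighbors of a unit $j$, and over its in-neighbors, be $o_P(\sqrt N)$ uniformly in $j$ and the rule.

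For $x$ in the unit ball, define $r(x)$ by $F(B(x,r(x)))=k/N$. It is of order $\ell$. The part of the sphere $\partial B(x,r(x))$ inside the unit ball is a spherical cap containing all directions within $60^\circ$ of $-x$. By implicit differentiation, $|\nabla r(x)|$ is the norm of the average unit normal over this cap. Hence $r$ is Lipschitz with a constant $\rho<1$ depending only on $d$.

By (5) and $m=O_P(\sqrt N)$, the kNN radius of every kept unit $i$ is within $N^{-1/3}$ of $r(X_i)$. Define

$$
B_j=\{x:|x-X_j|\le r(X_j)\},\qquad B_j'=\{x:|x-X_j|\le r(x)\}.
$$

The out-neighbors and in-neighbors of $j$ are the units in $B_j$ and $B_j'$, respectively. The only exceptions are $j$ itself, units in $I$, and units for which the defining inequality is within $N^{-1/3}$ of equality.

Because $\rho<1$, each of these two shells meets a ray from $X_j$ in an interval of length $O(N^{-1/3})$. Chernoff's bound then shows that each holds $O(N^{2/3})$ units, for all $j$ at once.

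Now apply Hoeffding's inequality with the conditioning and union bound of Lemma 5. The two sums of $\nu_i$ differ from $\sum_{X_i\in B_j}Y_i$ and $\sum_{X_i\in B_j'}Y_i$ by $O(N^{1/3}\sqrt{\log N})$.

Each of $B_j$ and $B_j'$ has the form $\{f\le0\}$, with $f$ in the span of $1$, the coordinates, $|x|^2$, and $r(x)^2$. They therefore belong to a class of bounded VC dimension, and they have $F$-measure $O(k/N)$.

For a bounded VC-type class with variances at most $\sigma^2$, the expected supremum of the centered sums is at most $C\{\sqrt{N\sigma^2\log(e/\sigma)}+\log(e/\sigma)\}$ (Giné and Koltchinskii, 2006). Here this is $O(\sqrt{k\log(N/k)})=o(\sqrt N)$. Thus $\Lambda=o_P(N)$, and Lemma 3 gives rejection.

**Step 3: proportional $k$.** If the last assertion failed, we could choose $\gamma_j\to0$ and $N_j\to\infty$, with $\gamma_jN_j\to\infty$, along which the rejection probability stays bounded away from one. This contradicts the first assertion. ∎
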